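# Exponential Semidefinite Lower Bounds for Dependency Trees with a Single Valency Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Arborescences have a compact linear description, and Li et al. [2022] show that it stays exact when the root must have one dependent. We prove that such control of valency does not extend from the root to any other word. Fix a word in the complete digraph on $n\ge4$ words, and integers $1\le k\le n/2$ and $t\ge0$. Take any convex set that contains the dependency trees in which this word has $k$ dependents and lies in the convex hull of the arborescences in which it has at most $k+t$. Every semidefinite description of this set has size $2^{\Omega(k/(t+1))}$, and every linear description has size $(n/k)^{\Omega(k/(t+1))}$. For $t=0$, the linear bound is optimal up to the constant in the exponent, and so is the semidefinite bound when $k=\Theta(n)$. The bounds are unconditional, although the constrained decoding problem takes polynomial time for polynomially bounded integer weights. As a consequence, adding one sibling-count feature forces exponential semidefinite size on both the marginal polytope and the unregularized adversarial loss.

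## 1 Introduction

Distributionally robust parsing asks for the solution of a game in which both players choose distributions over trees. Li et al. [2022] replace these distributions by their marginals and work with the arborescence polytope. Their Propositions 4 and 5 show that Martin's formulation is exact on multigraphs and remains exact after the root is restricted to one dependent. For higher-order features they use a local relaxation.

The smallest step beyond these results is to count the dependents of one word other than the root. Such counts, called valencies, are established parsing features [Martins et al., 2009]. There are good reasons to expect a compact description. One exists for every valency of the root, and for every degree of a vertex in an undirected spanning tree. Moreover, the matrix-tree theorem solves the constrained problem in polynomial time for small integer weights. We show that the expectation fails.

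**Contributions.** Let the chosen word have a budget of $k\le n/2$ dependents, and allow a relaxation to exceed it by $t$.

1. Semidefinite programs need size $2^{\Omega(k/(t+1))}$. This holds even if they only have to be accurate to within $1/2$ on integer costs of magnitude at most $2n^2$ (Theorem 2).
2. Linear programs need size $(n/k)^{\Omega(k/(t+1))}$. For $t=0$ the optimal size is $\binom nk^{\Theta(1)}$, so enumerating the dependents is essentially the best possible (Theorem 3).
3. With one sibling-count feature, the marginal polytope and the unregularized adversarial loss need semidefinite size $2^{\Omega(n)}$ (Corollary 10).

**Paper structure.** Section 2 gives definitions and earlier work. Section 3 states the bounds and describes the constructions. Section 4 returns to the learning problem, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background and Related Works

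### 2.1 Tree Structured Prediction

The nodes are a root $0$ and words $1,\dots,n$. Every arc $(i,j)$ with $j\notin\{0,i\}$ is available. We identify a spanning arborescence rooted at $0$ with its arc indicator vector $y$, and write $\mathcal A_{\rm arb}$ for the convex hull of these vectors. A *dependency tree* is an arborescence with exactly one arc leaving the root.

For features $\phi$, a loss $\ell$ and a gold tree $y^\circ$, the adversarial loss of Li et al. [2022], without its norm penalty, is
$$\ell_{\rm adv}(\theta)=\min_{\mathbb P}\max_{\mathbb Q}\ \mathbb E_{\hat Y\sim\mathbb P,\,\check Y\sim\mathbb Q}\big[\ell(\hat Y,\check Y)+\theta^\top(\phi(\check Y)-\phi(y^\circ))\big].$$

### 2.2 Lifts and Factorizations

A *semidefinite lift of size $r$* expresses a convex set as an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (PSD) matrices. A *linear lift* uses the cone $\mathbb R^r_+$. The polytope $\mathcal A_{\rm arb}$ has a linear lift of size $O(n^3)$ [Martin, 1991, Friesen, 2019].

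We use a standard consequence of conic duality [Yannakakis, 1991, Gouveia et al., 2013, Fiorini et al., 2015].

**Factorization theorem.** If $\mathcal Q$ has a semidefinite lift of size $r$, then there are PSD matrices $F_\psi,G_y$ of order $r+1$ such that $\psi(y)=\operatorname{tr}(F_\psi G_y)$ for every $y\in\mathcal Q$ and every affine $\psi$ that is nonnegative on $\mathcal Q$. For a linear lift, the matrices can be taken diagonal.

### 2.3 Earlier Lower Bounds

**Trees.** Bounding the valency of every word is NP-hard [McDonald and Satta, 2007]. Bansal et al. [2009] give integrality gaps for the natural relaxation of degree-bounded arborescences. A recent near-cubic bound for spanning trees [arXiv:2612.14834] shows that Martin's formulation has almost optimal size. We know of no published superpolynomial bound for general lifts under one degree constraint.

**Linear lifts.** Rothvoss [2017] proves an exponential bound for the matching polytope. Jia et al. [2023] do the same for bipartite perfect matchings with a prescribed number of red edges, which is the closest earlier result to ours. Our proof of Theorem 3 uses Rothvoss's counting argument in the information-theoretic style of Braun and Pokutta [2015]. The random partition into a triple and pairs, and the use of a sparse side to obtain a binomial bound, follow Sinha [2018].

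**Semidefinite lifts.** Lee et al. [2015] derive lower bounds from sum-of-squares degree, and we follow that strategy. We start from Tseitin parity systems, which Göös et al. [2018] used for linear lifts. Exponential semidefinite bounds for other polytopes appeared in 2026; see [arXiv:2612.35578]. We believe that one has also been announced for the matching polytope. We have not compared those proofs with ours, and claim no priority for the general smoothing step in Lemma 6. Our contribution is the reduction to one valency constraint, including the treatment of the side information that a spanning tree must carry.

## 3 Lower Bounds

### 3.1 Formulation

We first record the two easy cases. Both follow from matroid intersection [Edmonds, 1970].

**Proposition 1.** *Fixing the number of root arcs in $\mathcal A_{\rm arb}$ to an integer gives an integral polytope. So does fixing the degree of one vertex in the undirected spanning tree polytope. Both have linear lifts of size $O(n^3)$.*

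Now fix a word $s$, and let $\deg(y)$ be the number of arcs of $y$ leaving $s$. Define
$$\mathcal D_k=\operatorname{conv}\{\text{dependency trees with }\deg=k\},\qquad \mathcal A_{\le k}=\operatorname{conv}\{\text{arborescences with }\deg\le k\}.$$
A *$(k,t)$-relaxation* is a convex set $\mathcal Q$ with
$$\mathcal D_k\subseteq\mathcal Q\subseteq\mathcal A_{\le k+t}.\tag{1}$$
The case $t=0$ covers both "exactly $k$" and "at most $k$", with or without the single-root constraint. In the next two theorems $n\ge4$, $1\le k\le n/2$ and $t\ge0$ are integers, and $c>0$ is an absolute constant.

**Theorem 2.** *Every semidefinite lift of a $(k,t)$-relaxation has size at least $2^{ck/(t+1)}$. This remains true if the second inclusion in (1) is weakened to*
$$\inf_{x\in\mathcal Q}g^\top x\ \ge\ \min_{x\in\mathcal A_{\le k+t}}g^\top x-\tfrac12\qquad\text{for all integer }g\text{ with }\|g\|_\infty\le2n^2.\tag{2}$$

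**Theorem 3.** *Every linear lift of a $(k,t)$-relaxation has size at least $(n/k)^{ck/(t+1)}$. Conversely, $\mathcal D_k$ and $\mathcal A_{\le k}$ have linear lifts of size $O\big(n^3\binom nk\big)$. Their smallest linear lifts therefore have size $\binom nk^{\Theta(1)}$.*

The minimum on the right of (2) can be computed in polynomial time. A matrix-tree determinant in two formal variables lists all attainable pairs of cost and valency, as in Barahona and Pulleyblank [1987].

### 3.2 Reduction to Paths

Our trees consist of a long path ending at $s$, with the remaining words attached as leaves. Some of the words that the path misses become dependents of $s$. We first describe this structure abstractly.

A *network* $A$ on a set $W$ consists of:

- an acyclic digraph on $W$ together with a source and a sink;
- nonnegative integer prices on its arcs;
- a set $R\subseteq W$ of red nodes, the others being blue.

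We require that **every source–sink path of price zero misses an even number of red nodes**.

A *route* $B=(\pi,U)$ consists of a sequence $\pi$ of distinct nodes of $W$ and a set $U\subseteq W\setminus\pi$ of odd size. It *fits* $A$ if $\pi$, extended by the source and sink, is a path of $A$ and $U=R\setminus\pi$. The price of this path is then at least one. We denote it by $\operatorname{price}(A,B)$.

**Proposition 4.** *Let $q=t+1$ and $q|W|+k+1\le n$. For every route $B$ with $q|U|\le k$ there is a dependency tree $y_B\in\mathcal D_k$. For every network $A$ and positive odd $j\le k/q$ there is an affine function $\psi_{A,j}$, nonnegative on $\mathcal A_{\le k+t}$. They satisfy*
$$\psi_{A,|U|}(y_B)=\operatorname{price}(A,B)-1\qquad\text{whenever }B\text{ fits }A.$$
*If all arc prices are $0$ or $1$, the linear part of $q\psi_{A,j}$ has integer coefficients of magnitude at most $2n^2$, and $\psi_{A,j}(y_B)\le3n^2-1$ for all $B$.*

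### 3.3 Semidefinite Construction

Fix $\gamma\in(0,1]$ such that, for every large even $N$, some cubic graph $(V,E)$ on $N$ vertices has at least $\gamma|X|$ edges leaving each set $X$ of at most $N/2$ vertices [Bollobás, 1988]. Fix such a graph and an edge $e_0$.

Let $Z$ be the group of the four even-weight vectors in $\{0,1\}^3$. An assignment $z\in Z^V$ gives a bit $z_{v,e}$ to each vertex $v$ and incident edge $e$. An edge $e=uv$ is *violated* if $z_{u,e}+z_{v,e}+\mathbb 1(e=e_0)$ is odd. Let $\operatorname{viol}(z)$ count the violated edges.

**Networks.** Let $M$ be a large constant. The set $W$ contains one isolated red node $o$. For each $v\in V$ and $i\in[M]$ it also contains a *block* of three nodes $(v,i,e)$, one for each edge $e$ at $v$.

Each block has a *state*, consisting of a mode, *chain* or *port*, and a vector in $Z$ that marks its red nodes. The states determine a network whose paths run as follows.

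1. The path traverses any subset of the chain-mode blocks, in a fixed order. It traverses each chosen block in full, in a fixed internal order.
2. For each edge $e=uv$, in a fixed order and orientation, it visits one node $(u,i,e)$ and then one node $(v,i',e)$. Both belong to port-mode blocks and are otherwise chosen freely.

The arc from $(u,i,e)$ to $(v,i',e)$ has price one if their two colour bits violate $e$. All other prices are zero. A path of price zero visits an odd number of red nodes, and the total number of red nodes is odd. So the parity requirement holds.

**Routes.** A route will select one block at each vertex and visit its nodes in the second phase. To fit the network it must also account for every other block, which requires some knowledge of that block's state. We supply this knowledge as a random *hint*.

| Hint | Probability | State given the hint | Action of the route |
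|---|---|---|---|
| $*$ | $1/2$ | chain mode, uniform vector | traverse the block |
| $b\in Z$ | $1/8$ each | uniform mode, vector $b$ | miss the block and put its red nodes in $U$ |

A *seed* at a vertex consists of a uniform index $i\in[M]$ and independent hints for the other $M-1$ blocks. The seeds at all vertices determine a route, with $o$ added to $U$. The size of $U$ is odd.

For one seed $\sigma$ and $z\in Z$, let $K(\sigma,z)$ be the following distribution on the $M$ block states. Block $i$ has state $(\text{port},z)$, and the others are drawn independently given their hints. For tuples $\sigma=(\sigma_v)$ and $z\in Z^V$, let $K(\sigma,z)$ be the product of these distributions. By construction,
$$a\sim K(\sigma,z)\quad\Longrightarrow\quad\text{the route of }\sigma\text{ fits the network of }a\text{, with price }\operatorname{viol}(z).\tag{3}$$

Let $\mu$ be the distribution of $M$ independent states, each drawn by first drawing its hint. A single block then takes each state with probability at least $1/16$. Despite the hints, a fixed function of the states is almost insensitive to $z$.

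**Lemma 5.** *At a single vertex, let $f$ be a real function of the states and put $f_z(\sigma)=\mathbb E_{a\sim K(\sigma,z)}f(a)$. For every $z\in Z$,*
$$\|f_z\|_{L^2(\sigma)}\le4\|f\|_{L^2(\mu)},\qquad\|f_z-f_0\|_{L^2(\sigma)}\le\frac{17}{\sqrt M}\|f\|_{L^2(\mu)}.$$

Applied at one vertex after another, this turns a PSD factorization into a sum of squares with very small high-degree terms. For $\alpha\in Z^V$, let $|\alpha|$ count its nonzero coordinates, and put
$$m_\alpha(z)=\prod_{v:\alpha_v\ne0}\mathbb 1(z_v=\alpha_v).$$
All matrix norms below are Frobenius norms.

**Lemma 6.** *Let $w\ge1$ and $\sqrt M\ge51w^2$. Let $F_a,G_\sigma$ be PSD matrices, indexed by tuples of states and of seeds, with $\|F_a\|\,\|G_\sigma\|\le\Theta$ for all $a,\sigma$. Then there are a tuple $\sigma$ and a PSD matrix $\Gamma$ with entries of magnitude at most $5^N\Theta$ such that, for all $z\in Z^V$,*
$$\mathbb E_{a\sim K(\sigma,z)}\operatorname{tr}(F_aG_\sigma)=\sum_{\alpha,\beta\in Z^V}\Gamma_{\alpha\beta}\,w^{-|\alpha|-|\beta|}\,m_\alpha(z)m_\beta(z).\tag{4}$$

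The next lemma is the Tseitin lower bound of Grigoriev [2001]; see also Schoenebeck [2008]. We include a proof in our notation.

**Lemma 7.** *There is a linear functional $\widetilde{\mathbb E}$ on real functions on $Z^V$ with $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}\operatorname{viol}=0$ and $|\widetilde{\mathbb E}f|\le3^N\|f\|_\infty$. It satisfies $\widetilde{\mathbb E}f^2\ge0$ whenever $f$ is a sum of functions that each depend on at most $\gamma N/40$ vertices.*

**Proposition 8.** *For a suitable absolute constant $M$, the following holds. Suppose PSD matrices of order $r$ satisfy $\operatorname{tr}(F_aG_\sigma)\le S$ for all $a,\sigma$, and $\operatorname{tr}(F_aG_\sigma)=\operatorname{price}-\frac12$ on all fitting pairs. Then $rS\ge2^{N-1}$.*

### 3.4 Linear Construction

To gain the factor $\log(n/k)$ in the exponent, we need many red nodes of which few are missed. Let $W=[2N+3]$.

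A network in this construction partitions $W$ into *cells* of one or two nodes, each cell having a single colour. Cells are ordered by their smallest node. A path may traverse any subset of the cells in that order, visiting each chosen cell in full and in increasing order. The price of an arc is the number of red singleton cells that it jumps over. A path of price zero misses red nodes only in pairs, as required.

For a pair of nodes we use four network states and four route states.

| Network state | Meaning | Route state | Meaning |
|---|---|---|---|
| $a_1$ | one red cell | $b_0$ | both missed, both in $U$ |
| $a_2$ | one blue cell | $b_1$ | visited as one cell |
| $a_3$ | two blue singletons | $b_2$ | both missed, neither in $U$ |
| $a_4$ | two red singletons | $b_3$ | visited as two singletons |

The following seven combinations fit and contribute no price:
$$x_0,\dots,x_6=(a_1,b_0),\ (a_1,b_1),\ (a_2,b_1),\ (a_2,b_2),\ (a_3,b_2),\ (a_3,b_3),\ (a_4,b_3).\tag{5}$$
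Consecutive combinations differ on one side only.

A *defect* is a red singleton that lies in $U$. If $W$ is partitioned into defects and pairs with states from (5), then the route fits the network and its price is the number of defects.

**Proposition 9.** *There is a constant $p_0\in(0,1/100]$ with the following property. Let $0<p\le p_0$ and $k'\ge5+50Np$. Suppose nonnegative functions satisfy $\sum_{j=1}^r f_j(A)g_j(B)=\operatorname{price}(A,B)-1$ on all fitting pairs with $|U|\le k'$. Then*
$$\ln(r+1)\ge\frac{Np\ln(1/p)}{600}.$$

## 4 Extensions

The bounds also apply when valency is scored rather than constrained. Add to the arc indicators one feature that counts the sibling pairs under $s$:
$$\phi(y)=\Big(y,\ \sum_{i<j}y_{si}y_{sj}\Big)=\Big(y,\binom{\deg(y)}2\Big).$$

**Corollary 10.** *Let the output space be all arborescences or all dependency trees on $n$ words.*

1. *The smallest linear and semidefinite lifts of $\operatorname{conv}\{\phi(y)\}$ both have size $2^{\Theta(n)}$.*
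2. *For every bounded nonnegative loss and every gold tree, each semidefinite lift of the epigraph of $\ell_{\rm adv}$ has size $2^{\Omega(n)}$.*

The second statement covers semidefinite representations of the loss that do not pass through marginals. Thus no subexponential linear or semidefinite strengthening of the higher-order local polytope is exact, even when all higher-order parts share one head and one parameter.

## 5 Discussion and Conclusion

The exactness of the single-root formulation depends on the constrained node being the root. At $k=\lfloor n/2\rfloor$, prescribing $k$ dependents costs one equation at the root. At any other word it requires lifts of size $2^{\Theta(n)}$.

Our constants are very small, so the results are asymptotic. They concern descriptions of convex sets and do not rule out methods that call a decoding oracle.

Two gaps remain. For $k=o(n)$, the optimal semidefinite size lies between $2^{\Omega(k)}$ and $\binom nk^{O(1)}$. For growing $t$, we have no matching upper bound.

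## A Technical Proofs

### Proof of Proposition 1

The intersection of two matroid base polytopes is the convex hull of their common bases [Edmonds, 1970].

For $k$ root arcs, let the first matroid allow one arc into each word. Let the second be the direct sum of the rank-$k$ uniform matroid on the root arcs and the graphic matroid on the other arcs, truncated to rank $n-k$. The slice of $\mathcal A_{\rm arb}$ lies in both base polytopes. The common bases are exactly the arborescences with $k$ root arcs.

In the undirected case, use the graphic matroid and the partition matroid whose two classes are the edges at the chosen vertex and all other edges. Adding an equation does not increase the size of a lift. ∎

### Proof of Proposition 4

Choose a word $h\ne s$. Represent each node of $W$ by an ordered *bundle* of $q$ further words. At least $k-1$ spare words remain. Given $j$, call the first $k-qj$ spare words red and the others blue.

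**The tree.** For $B=(\pi,U)$, put $j=|U|$. The tree $y_B$ has a path from the root through the bundles of $\pi$, in order, to $h$ and then to $s$. The words in the bundles of $U$ and the red spare words attach to $s$. All remaining words attach to $h$. This is a dependency tree with $\deg(y_B)=k$.

**The function.** Given $A$, colour each bundle like its node. Identify the source with the root and the sink with $h$. We distinguish three kinds of arcs.

- *Forward arcs* join consecutive words of a bundle, or represent an arc of $A$ by joining the last word of its tail to the first word of its head.
- *Hub arcs* are $(h,s)$, the arcs from $s$ to red words, and the arcs from $h$ to blue words.
- All other arcs are *forbidden*.

Use a topological order of $A$ to give the bundle words positions $1,\dots,q|W|$. Put the root at position $0$ and $h$ at $L=q|W|+1$. The length of a forward arc is the positive difference between the positions of its ends. Define the affine function
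$$\Pi(y)=(L+1)\sum_{a\text{ forbidden}}y_a+\sum_{a\text{ forward}}\operatorname{length}(a)\,y_a-L.$$

If an arborescence $y$ uses a forbidden arc, then $\Pi(y)\ge1$. Otherwise the parent of $s$ is $h$, so the path from the root to $h$ consists of forward arcs. Their total length is $L$. Hence $\Pi(y)$ is a nonnegative integer, and it vanishes only if $y$ has no other forward arc.

If $\Pi(y)=0$, this path traverses whole bundles along a path $\pi$ of $A$, and all other words use hub arcs. Therefore
$$\deg(y)=k+q\big(|R\setminus\pi|-j\big).\tag{6}$$

Let $\kappa(y)\ge0$ be the total price of the arcs of $A$ represented in $y$, and set
$$\psi_{A,j}(y)=\kappa(y)+\frac{k-\deg(y)}q+2\Pi(y)-1.$$
Suppose $\deg(y)\le k+t$. If $\Pi(y)\ge1$, then $\psi_{A,j}(y)\ge1-t/q>0$. If $\Pi(y)=0$, then (6) and $t<q$ give $|R\setminus\pi|\le j$. When this inequality is strict, the second term is at least one. When it is an equality, $\pi$ misses an odd number of red nodes, so $\kappa(y)\ge1$. Thus $\psi_{A,j}\ge0$ on $\mathcal A_{\le k+t}$.

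If $B$ fits $A$ and $j=|U|$, then $\Pi(y_B)=0$ and $\kappa(y_B)=\operatorname{price}(A,B)$. The final bounds follow because $q\le n$, $L+1\le n$ and a tree has $n$ arcs. ∎

### Proof of Lemma 5

For a seed $\sigma=(i,b_{-i})$ and a block state $x$, put
$$\varphi_x(\sigma)=\mathbb E[f(a)\mid a_i=x,\ b_{-i}].$$
Thus $f_z=\varphi_{(\text{port},z)}$. Jensen's inequality and $\mu(a_i=x)\ge1/16$ give $\|\varphi_x\|^2\le16\|f\|^2$.

Now draw hints $b$ for all $M$ blocks. Given $b$, the states are independent. The functions $\mathbb E[f\mid a_i,b]-\mathbb E[f\mid b]$ are then projections of $f$ onto mutually orthogonal subspaces. Bessel's inequality, averaged over $b$, gives
$$\mathbb E_\sigma\,\mathbb E_{b_i}\operatorname{Var}_{x\mid b_i}\varphi_x(\sigma)\le\|f\|^2/M.$$

The hint $b_i=z$ has probability $1/8$, and its variance is $\frac14(\varphi_{(\text{port},z)}-\varphi_{(\text{chain},z)})^2$. The hint $*$ has probability $1/2$, and its variance is at least $\frac1{16}(\varphi_{(\text{chain},z)}-\varphi_{(\text{chain},0)})^2$. So each step of
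$$(\text{port},z)\to(\text{chain},z)\to(\text{chain},0)\to(\text{port},0)$$
changes $\varphi$ by at most $\sqrt{32/M}\,\|f\|$ in $L^2$. Finally, $3\sqrt{32}<17$. ∎

### Proof of Lemma 6

**A square-root inequality.** For PSD matrices $P,Q$ we have the classical bound, of Powers–Størmer type,
$$\|(\sqrt P-\sqrt Q)^2\|\le\|P-Q\|.\tag{7}$$
To verify it, let $X=\sqrt P-\sqrt Q$ and $Y=\sqrt P+\sqrt Q$. Then $P-Q=(XY+YX)/2$ and $Y\succeq\pm X$. A unit eigenvector $\xi$ of $X$ with eigenvalue $\lambda$ satisfies
$$|\xi^\top(P-Q)\xi|=|\lambda|\,\xi^\top Y\xi\ge\lambda^2.$$
Square and sum over an orthonormal eigenbasis.

**One vertex.** Given PSD matrices $(P_z)_{z\in Z}$, stack four blocks vertically into a matrix $\Lambda$. Block $0$ is $\sqrt{P_0}$, and block $z\ne0$ is $w(\sqrt{P_z}-\sqrt{P_0})$. Define
$$\Phi\big((P_z)_z\big)=\Lambda\Lambda^\top,\qquad u(z)=\mathbf e_0+w^{-1}\mathbb 1(z\ne0)\,\mathbf e_z\in\mathbb R^Z.$$
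Since $(u(z)^\top\otimes I)\Lambda=\sqrt{P_z}$,
$$P_z=(u(z)\otimes I)^\top\,\Phi\,(u(z)\otimes I).\tag{8}$$
Since $\|\Lambda\Lambda^\top\|=\|\Lambda^\top\Lambda\|$, inequality (7) gives
$$\|\Phi\|\le\|P_0\|+w^2\sum_{z\ne0}\|P_z-P_0\|.\tag{9}$$

**All vertices.** Number the vertices $1,\dots,N$. Put $H_0(a)=F_a$ and define PSD matrices recursively by
$$H_v(\sigma_{\le v},a_{>v})=\Phi\Big(\big(\mathbb E_{a_v\sim K(\sigma_v,z)}H_{v-1}(\sigma_{<v},a_v,a_{>v})\big)_{z\in Z}\Big).$$
Let $\mathbf u(z)=u(z_N)\otimes\cdots\otimes u(z_1)$. By (8), linearity of expectation and induction,
$$\mathbb E_{a\sim K(\sigma,z)}F_a=(\mathbf u(z)\otimes I)^\top H_N(\sigma)(\mathbf u(z)\otimes I).\tag{10}$$

Let $h_v=(\mathbb E\|H_v\|^2)^{1/2}$, where the seeds are independent and the remaining vertices have independent states with law $\mu$. Apply Lemma 5 to each matrix entry, with all other arguments fixed. Together with (9) and Minkowski's inequality, it gives
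$$h_v\le\big(4+51w^2/\sqrt M\big)h_{v-1}\le5h_{v-1}.$$
Hence some $\sigma$ satisfies $\|H_N(\sigma)\|\le5^N\max_a\|F_a\|$.

For this $\sigma$, let $H^{\alpha\beta}$ be the blocks of $H_N(\sigma)$, indexed by $\alpha,\beta\in Z^V$. Put $\Gamma_{\alpha\beta}=\operatorname{tr}(H^{\alpha\beta}G_\sigma)$. This symmetric matrix is PSD, since
$$\xi^\top\Gamma\xi=\operatorname{tr}\big((\xi\otimes I)^\top H_N(\sigma)(\xi\otimes I)\,G_\sigma\big)\ge0.$$
Cauchy–Schwarz bounds its entries by $5^N\Theta$. Coordinate $\alpha$ of $\mathbf u(z)$ equals $w^{-|\alpha|}m_\alpha(z)$, so (10) gives (4). ∎

### Proof of Lemma 7

For $T\subseteq E$, define the signed character
$$\chi_T(z)=\prod_{e=uv\in T}(-1)^{z_{u,e}+z_{v,e}+\mathbb 1(e=e_0)}.$$
It depends on a vertex exactly when that vertex is *mixed*, meaning incident with both $T$ and $E\setminus T$. The graph is connected, so $\chi_T$ has mean zero unless $T\in\{\emptyset,E\}$. Also $\chi_E=-1$.

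For uniform $z$, put
$$\widetilde{\mathbb E}f=\sum_{|T|<|E|/2}\mathbb E_z[f(z)\chi_T(z)].$$
There are at most $2^{3N/2}\le3^N$ terms, and $\widetilde{\mathbb E}\chi_T=1$ whenever $|T|<|E|/2$. Since $\operatorname{viol}=\sum_e(1-\chi_{\{e\}})/2$, the first three claims follow.

Let $d=\gamma N/40$, and suppose $T$ has at most $2d$ mixed vertices. Let $X$ be the set of vertices with all three edges in $T$. After complementing $T$ if necessary, $|X|\le N/2$. Every edge leaving $X$ ends at a mixed vertex, so $\gamma|X|\le6d$. Thus
$$|T|\le\tfrac32(|X|+2d)\le12d/\gamma<|E|/4.\tag{11}$$

Expand $f$ in characters of $Z^V$, each depending on at most $d$ vertices. Group two characters together if their product is some $\pm\chi_T$, and choose a representative $\zeta$ from each group. By (11),
$$f=\sum_\zeta\zeta\sum_{|T|<|E|/4}c_{\zeta,T}\,\chi_T.$$
Products from different groups vanish under $\widetilde{\mathbb E}$. Within a group, $\widetilde{\mathbb E}(\chi_T\chi_{T'})=\widetilde{\mathbb E}\chi_{T\triangle T'}=1$. Therefore $\widetilde{\mathbb E}f^2=\sum_\zeta(\sum_Tc_{\zeta,T})^2\ge0$. ∎

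### Proof of Proposition 8

We first rescale the factorization, in the spirit of Briët et al. [2015]. Compress all matrices to the span of the ranges of the $F_a$. Let $\bar F$ maximize the determinant over $\operatorname{conv}\{F_a\}$. Applying inverse congruences to the two families, we may assume $\bar F=I$.

Optimality in the direction of $F_a$ gives $\operatorname{tr}F_a\le r$. Also $\operatorname{tr}G_\sigma=\operatorname{tr}(\bar FG_\sigma)\le S$. So Lemma 6 applies with $\Theta=rS$.

Choose $w=480^{40/\gamma}$ and $M=\lceil(51w^2)^2\rceil$. By (3), the left side of (4) is $\operatorname{viol}(z)-\frac12$. The terms with $|\alpha|,|\beta|\le\gamma N/40$ come from a principal submatrix of $\Gamma$. They form a sum of squares to which Lemma 7 applies.

There are at most $16^N$ other terms, each of magnitude at most $5^NrS\,w^{-\gamma N/40}$. Applying $\widetilde{\mathbb E}$ gives
$$-\tfrac12\ \ge\ -(3\cdot16\cdot5)^N\,480^{-N}\,rS=-2^{-N}rS.\qquad∎$$

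### Proof of Theorem 2

Let $r$ be the size of the lift and $q=t+1$. Any word other than $s$ can be the root's child in a tree of $\mathcal D_k$. Hence $r^2\ge\dim\mathcal Q\ge n-2$, which gives
$$r\ge2,\qquad n\le r^3.\tag{12}$$
For small enough $c$, this proves both theorems' lower bounds when $k/q$ is below any fixed constant. We may therefore assume that $k/q$ is large.

Take the largest even $N$ with $q(3MN+2)\le k$, so that $N=\Omega(k/q)$. The construction of Section 3.3 has $|W|=3MN+1$. Proposition 4 applies to all its routes, because $q|W|+1\le k\le n/2$.

Condition (2), applied to the linear part of $q\psi_{A,j}$, shows that $\psi_{A,j}+\frac12\ge0$ on $\mathcal Q$. The factorization theorem gives matrices $F_{A,j}$ for these functions and matrices for the trees $y_B$. Put $F_A=\bigoplus_jF_{A,j}$, and place the matrix of $y_B$ in block $j=|U|$, with zeros elsewhere.

The resulting matrices have order at most $n(r+1)$. They satisfy the hypotheses of Proposition 8 with $S=3n^2$. By (12),
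$$2^N\le6n^3(r+1)\le r^{14}.\qquad∎$$

### Proof of Proposition 9

Extend $g_1,\dots,g_r$ by zero to routes with $|U|>k'$. Add the term $f_0=1$, $g_0=2\cdot\mathbb 1(|U|>k')$. Then $\sum_{j=0}^rf_jg_j=2$ on every configuration with three defects. Suppose, for a contradiction, that
$$\iota:=\frac{6\ln(r+1)}N<\frac{p\ln(1/p)}{100}.$$

**A random configuration.** Partition $W$ uniformly into three defects and an ordered list of pairs $e_1,\dots,e_N$. Give each pair an independent uniform type $d_i\in\{1,\dots,6\}$. Draw the states $X_i$ independently as follows.

- Type $1$ has state $x_0$ with probability $p$, and state $x_1$ otherwise.
- Type $d\ge2$ has a uniform state in $\{x_{d-1},x_d\}$.

This produces a fitting pair $(A,B)$. Draw an index $J$, equal to $j$ with probability $f_j(A)g_j(B)/2$. Let $T$ record the partition and the types. Independence and symmetry give
$$\ln(r+1)\ge I(J;X_1,\dots,X_N\mid T)\ge N\,I(J;X_1\mid T).\tag{13}$$

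Write $\omega=(e_i,d_i)_{i\ge2}$. It leaves a set $C$ of five nodes, and $e=e_1$ is a uniform pair in $C$. Let $\bar f_j(\omega,e,a)$ be the mean of $f_j$ when $e$ has state $a$ and the other nodes of $C$ are red singletons. Let $\bar g_j(\omega,e,b)$ be the mean of $g_j$ when $e$ has state $b$ and the other nodes of $C$ lie in $U$.

Given $\omega$, each outer pair is random on one side only, so the two sides are independent. For $x_i=(a,b)$, the law of $(\omega,e,J)$ given $X_1=x_i$ is therefore
$$\rho_i(\omega,e,j)=\tfrac12\Pr(\omega,e)\,\bar f_j(\omega,e,a)\,\bar g_j(\omega,e,b).\tag{14}$$
Let $I_d$ be the mutual information between $X_1$ and $(\omega,e,J)$ given $d_1=d$. By (13), $\sum_dI_d\le\iota$.

**Moving along the list (5).** For $d\ge2$, Pinsker's inequality for the posterior of a fair bit gives
$$I_d\ge\frac14\sum\frac{(\rho_{d-1}-\rho_d)^2}{\rho_{d-1}+\rho_d}.$$
Put $\eta=1.03$ and $\mathcal E_d=\{\rho_{d-1}>\eta\rho_d\}$. Then $\rho_{d-1}(\mathcal E_d)\le8(1-1/\eta)^{-2}I_d$.

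Let $\mathcal E=\{\rho_1=0\}\cup\mathcal E_2\cup\dots\cup\mathcal E_6$. At a point of $\mathcal E_d$ that lies in no earlier $\mathcal E_{d'}$, we have $\rho_1\le\eta^4\rho_{d-1}$. Hence $\rho_1(\mathcal E)\le C_1\iota$ for an absolute constant $C_1$.

Put $\bar\rho=p\rho_0+(1-p)\rho_1$. If $p_0$ is small enough, then $\bar\rho(\mathcal E)\le p+C_1\iota\le\sqrt p$. By data processing,
$$\iota\ge I_1\ge p\,\mathrm{KL}(\rho_0\|\bar\rho)\ge p\big(\tfrac12\rho_0(\mathcal E)\ln(1/p)-\ln2\big).$$
Decreasing $p_0$ if necessary, we obtain $\rho_0(\mathcal E)\le0.04$.

The outer pairs contribute at most $Np/3$ nodes to $U$ in expectation. Markov's inequality gives $\rho_0(J=0)\le0.01$. Call $(\omega,e,j)$ *good* if it lies outside $\mathcal E$ and $j\ge1$. We have shown that
$$\rho_0(\text{good})\ge0.95.\tag{15}$$
At a good point, $\rho_1,\dots,\rho_6$ are all positive. Cancelling common factors in (14) gives
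$$0<\bar f_j(\omega,e,a_1)\le\eta^3\bar f_j(\omega,e,a_4),\qquad\bar g_j(\omega,e,b_3)>0.\tag{16}$$

**Counting good pairs.** Fix $\omega$ and $j\ge1$. Suppose two disjoint pairs $e,e'\subset C$ were both good. Then $\bar f_j(\omega,e,a_1)\,\bar g_j(\omega,e',b_3)>0$.

This product averages $f_jg_j$ over configurations in which $e$ has state $x_0$, $e'$ has state $x_6$, and the fifth node is the only defect. Every term with $j\ge1$ vanishes on such configurations, which is a contradiction. So the good pairs intersect pairwise, and at most four of the ten pairs in $C$ are good.

The product $\bar f_j(\omega,e,a_4)\,\bar g_j(\omega,e,b_0)$ does not depend on $e$. It averages $f_jg_j$ over configurations in which all five nodes of $C$ are defects. Its sum over $j\ge1$ is therefore at most $4$. By (14) and (16),
$$\rho_0(\text{good})\le\tfrac12\cdot\tfrac4{10}\cdot\eta^3\cdot4<0.88,$$
contradicting (15). ∎

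### Proof of Theorem 3

By (12), we may assume $k/q\ge20$, where $q=t+1$. Set
$$N=\lfloor n/(5q)\rfloor,\qquad k'=\lfloor k/q\rfloor,\qquad p=p_0k/n.$$
Then $q(2N+3)+k+1\le n$, $k'\ge5+50Np$ and $Np\ge p_0k/(10q)$.

Apply Proposition 4 and the factorization theorem to a linear lift of size $r$. Take the direct sum over $j$, as in the proof of Theorem 2. This gives a factorization as in Proposition 9 with at most $n(r+1)$ terms. By (12), $n(r+1)+1\le r^6$, so
$$6\ln r\ge\frac{p_0k}{6000\,q}\ln\frac nk.$$

For the upper bound, choose a set of $k$ words. Requiring all dependents of $s$ to lie in this set defines a face of $\mathcal A_{\rm arb}$. Requiring in addition that all $k$ words be dependents of $s$ and that there be one root arc also defines a face.

The disjunctive formulation of Balas [1998] describes the convex hull of a union of polytopes, with size of the order of the sum of their lift sizes. This gives size $O\big(n^3\binom nk\big)$. Finally, $n\le\binom nk\le(n/k)^{3k}$ for $1\le k\le n/2$. ∎

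### Proof of Corollary 10

Put $k=\lfloor n/2\rfloor$ and $t=0$. The function $(\deg(y)-k)^2$ is affine in $\phi(y)$. Setting it to zero and dropping the last coordinate turns $\operatorname{conv}\{\phi(y)\}$ into a $(k,0)$-relaxation. Theorem 2 gives the lower bound in the first statement. A disjunction over all sets of dependents of $s$ gives the upper bound $O(2^nn^3)$.

For the second statement, let $0\le\ell\le L$ with $L>0$, and put $\Delta(y)=\phi(y)-\phi(y^\circ)$. Then
$$\max_y\theta^\top\Delta(y)\ \le\ \ell_{\rm adv}(\theta)\ \le\ L+\max_y\theta^\top\Delta(y).\tag{17}$$

Take the functions $\psi_{A,j}$ and the trees $y_B$ from the proof of Theorem 2. For large $\lambda$, the function $\psi_{A,j}(y)+\lambda(\deg(y)-k)^2$ is nonnegative on all trees. It is affine in $\phi(y)$, so there is a point $(\theta_{A,j},\tau_{A,j})$ with
$$\tau_{A,j}-\theta_{A,j}^\top\Delta(y)=L+2L\big(\psi_{A,j}(y)+\lambda(\deg(y)-k)^2\big)\qquad\text{for all trees }y.$$

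By the upper bound in (17), this point lies in the epigraph. By the lower bound, the affine function
$$(\theta,\tau)\mapsto\frac{\tau-\theta^\top\Delta(y_B)}{2L}$$
is nonnegative on the epigraph. Its value at $(\theta_{A,j},\tau_{A,j})$ is $\psi_{A,j}(y_B)+\frac12$.

A lift of size $r$ therefore factorizes the same matrix as in the proof of Theorem 2, with points and functions exchanged. Hence $6n^3(r+1)\ge2^N$ with $N=\Omega(n)$. ∎
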